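# Benchmarking Many Regions at Once and Its Price in Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benchmarking makes model-based small area estimates agree with the direct estimates for larger regions. For a fixed number of regions its price in mean squared error (MSE) is small, but exact agreement on a rich family of overlapping regions leaves only the direct estimator. This paper treats agreement within $\rho$ standard errors, simultaneously over an arbitrary family of aggregates, in the area level model with known sampling covariance. We show that a single index of the family decides whether $\rho$ and the loss in average MSE can both tend to zero. If the index tends to zero, a projection of any given predictor achieves this. If it does not, no asymptotically efficient predictor has even a uniformly negligible design bias on the family. The criterion holds for normal models with shrinkage factors bounded away from 0 and 1, and for independent non-normal areas with bounded fourth moments and nondegenerate prediction errors.

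We then evaluate the optimal price for $N$ areas on a square grid, in normal models with covariance eigenvalues bounded away from zero and infinity. All convex regions of width at least $h$ can be benchmarked without first-order loss if and only if $h/\log\log N\to\infty$. For regions whose perimeter is at most $\kappa$ times the square root of their area, with $\kappa>4$, the price is $\exp\{-\Theta(\rho^{4/3})\}$ for large fixed $\rho$ as $N\to\infty$.

*Key words and phrases:* Benchmarking, constrained Bayes, design bias, empirical best linear unbiased predictor, Fay-Herriot model, Gaussian width, limited translation, mean squared error, small area estimation.

## 1 Introduction

The empirical best linear unbiased predictor (EBLUP) gains precision in small areas by shrinking the direct estimates toward a model. The biases caused by shrinkage do not disappear when areas are added up, so that a regional total can disagree with a reliable direct estimate. Benchmarking removes the disagreement for selected totals. Kubokawa (2012) asked whether such constraints defeat the purpose of EBLUP. He proposed that a benchmarked predictor should have the same MSE as EBLUP in the first order, and verified this for a fixed number of linear constraints. Steorts and Ghosh (2013) obtained a corresponding result in the Fay-Herriot model.

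Many methods are available for a given list of constraints; see Wang, Fuller and Qu (2008), Datta, Ghosh, Steorts and Maples (2011) and Bell, Datta and Ghosh (2013). Ghosh and Steorts (2013) treat two levels of geography. Zhang and Bryant (2020), who allow inexact constraints, and Bhowmick, Roy, Janicki and Datta (2026) give fully Bayesian procedures.

A published table, however, is also aggregated over commuting zones, catchments and districts which its producer did not list. It is thus natural to ask for which families of regions one table can agree with all the direct estimates and still have the precision of EBLUP. Exact agreement is useless here, because simple families already span the whole space. We therefore allow a small fraction of a standard error, and answer the question by a necessary and sufficient condition. Its necessity is proved over all predictors. To our knowledge, no such characterization has been given before.

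Several ingredients have a history. Bayes rules under a bound on the maximum risk go back to Hodges and Lehmann (1952). The limited translation rule of Efron and Morris (1971), used by Fay and Herriot (1979), is our predictor for the family of single areas. The closest idea for large families is the plug-in property of Bickel and Ritov (2003), which asks for a rate-optimal function estimator that is efficient for many functionals. Giné and Nickl (2009) obtain this property by keeping an estimator near the empirical distribution. Here the first-order MSE itself is to be preserved. The Gaussian distance that measures the price also occurs in proximal denoising (Oymak and Hassibi, 2016) and in discrepancy theory (Rothvoss, 2017).

Section 2 formulates three versions of the constraint and introduces the projected predictor. Section 3 gives upper and lower bounds on the price for every $N$, followed by the general criterion. Section 4 evaluates the price for concrete families, including matching bounds for convex regions. Remarks are collected in Section 5, and the longer proofs are in the appendix.

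## 2 Benchmarking to a Family of Aggregates

### 2.1 Area level model and constraints

For $N$ areas, let

$$y=\theta+\epsilon,\qquad \theta=X\beta+v, \tag{2.1}$$

where $v$ and $\epsilon$ are independent, centered and square integrable, and $R=\mathrm{Cov}(\epsilon)$ is known and positive definite. The *normal model* is the case $v\sim\mathcal N_N(0,Q)$ and $\epsilon\sim\mathcal N_N(0,R)$ with $Q$ positive definite. It includes the Fay-Herriot model and its spatial and temporal versions. We write $E_\theta$ for expectation over $\epsilon$ with $\theta$ fixed, and $E$ for expectation over both $v$ and $\epsilon$.

Distances are taken in the norm $\|u\|=(u'R^{-1}u)^{1/2}$. The average MSE of a predictor $\delta=\delta(y)$ is $MSE(\delta)=N^{-1}E\|\delta-\theta\|^2$, so that $MSE(y)=1$. The best predictor is $\widehat\theta^B=E[\theta|y]$, and

$$MSE(\delta)-MSE(\widehat\theta^B)=N^{-1}E\|\delta-\widehat\theta^B\|^2. \tag{2.2}$$

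Let $\mathcal W$ be any nonempty set of nonzero vectors in $\mathbb R^N$. Each $w\in\mathcal W$ defines an aggregate $w'\theta$, whose direct estimator $w'y$ has standard error $\sigma_w=(w'Rw)^{1/2}$. Put

$$|u|_{\mathcal W}=\sup_{w\in\mathcal W}|w'u|/\sigma_w,\qquad K_\rho=\{u:|u|_{\mathcal W}\le\rho\}.$$

Then $|u|_{\mathcal W}\le\|u\|$, and $K_\rho$ is closed, convex and symmetric. For a tolerance $\rho\ge0$, consider the following constraints, each required for every $w\in\mathcal W$:

- $(\mathrm S_\rho)$ Sure agreement: $|w'\delta(y)-w'y|\le\rho\sigma_w$ for all $y$.
- $(\mathrm M_\rho)$ Protection of the MSE: $E_\theta(w'\delta-w'\theta)^2\le(1+\rho^2)\sigma_w^2$ for all $\theta$.
- $(\mathrm B_\rho)$ Small design bias: $|E_\theta w'\delta-w'\theta|\le\rho\sigma_w$ for all $\theta$.

The usual linear benchmark is $(\mathrm S_0)$. The second constraint expresses protection against failure of the model. The next proposition shows that the third is the weakest.

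**Proposition 2.1** *The constraint $(\mathrm S_\rho)$ implies $(\mathrm B_\rho)$ and $(\mathrm M_{\rho'})$ for $\rho'=(2\rho+\rho^2)^{1/2}$. If $\epsilon$ is normal, then $(\mathrm M_\rho)$ implies $(\mathrm B_\rho)$.*

**Proof.** The first assertion follows from $E_\theta y=\theta$ and Minkowski's inequality. For the second we use the method of Hodges and Lehmann (1951). Let $g(t)$ be the bias of $w'\delta/\sigma_w$ at $\theta+tRw/\sigma_w$. The Fisher information for $t$ is one, so the Cramér-Rao inequality gives $(1+g')^2+g^2\le1+\rho^2$. Hence $2g'\le\rho^2-g^2$ on $\mathbb R$.

Suppose that $g(t_0)<-\rho$. Then $g$ decreases on $[t_0,\infty)$, and $(1/g)'\ge\{1-\rho^2/g(t_0)^2\}/2>0$ there. This is impossible because $1/g$ stays negative. The case $g(t_0)>\rho$ is excluded by considering $-g(-t)$. ■

### 2.2 Projected predictors

An affine predictor $Ay+c$ can satisfy $(\mathrm B_\rho)$ only if $w'A=w'$ for all $w\in\mathcal W$. When $\mathcal W$ spans $\mathbb R^N$, such a predictor cannot improve on $y$. We therefore use a nonlinear adjustment. For any predictor $\delta$, define

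$$\delta^\rho(y)=\mathop{\rm argmin}_{x\in y+K_\rho}\|x-\delta(y)\|. \tag{2.3}$$

This predictor satisfies $(\mathrm S_\rho)$. By (2.2), the projection of $\widehat\theta^B$ is the constrained Bayes predictor under $(\mathrm S_\rho)$. For small $\rho$ the set $y+K_\rho$ will usually not contain $\theta$, but the harm done by the projection can be bounded without reference to $\delta$.

**Theorem 2.1** *For every predictor $\delta$ and all values of $\theta$ and $\epsilon$,*

$$\|\delta^\rho-\theta\|^2\le\|\delta-\theta\|^2+\mathrm{dist}^2(\epsilon,K_\rho).$$

**Proof.** Move the origin to $\theta$, and let $p$ be the point of $y+K_\rho$ nearest to it. Then $\|p\|=\mathrm{dist}(\epsilon,K_\rho)$. The inner product of $\delta-\delta^\rho$ and $p-\delta^\rho$ is nonpositive, which means that $\|\delta^\rho-(\delta+p)/2\|\le\|\delta-p\|/2$. Thus

$$\|\delta^\rho\|\le(\|\delta+p\|+\|\delta-p\|)/2\le(\|\delta\|^2+\|p\|^2)^{1/2}.\qquad■$$

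In particular, $\delta$ may be an EBLUP with estimated variance components, and its model need not be correct.

## 3 Evaluation of the Excess MSE

### 3.1 Bounds for a fixed number of areas

Let $\Delta_S(\rho)$ and $\Delta_B(\rho)$ be the infima of the excess MSE (2.2) over all predictors satisfying $(\mathrm S_\rho)$ and $(\mathrm B_\rho)$, respectively. These predictors may use the true model parameters. For $z\sim\mathcal N_N(0,R)$, define

$$D(\rho)=N^{-1}E\,\mathrm{dist}^2(z,K_\rho),$$

and define the *index* of the family by

$$\omega=E\,V(z),\qquad V(x)=\inf_u\{|u|_{\mathcal W}+N^{-1/2}\|x-u\|\}. \tag{3.1}$$

Both quantities depend only on $\mathcal W$ and $R$, and $0<\omega\le1$. By convex duality,

$$\omega=E\sup\big\{x'z:\ x\in\overline{\rm conv}\{\pm w/\sigma_w:w\in\mathcal W\},\ x'Rx\le1/N\big\}.$$

Thus $\omega$ is the expected largest sampling error among those signed averages of standardized aggregates whose variance is at most $1/N$.

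In the normal model, let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $R(R+Q)^{-1}$, and put $\tau^2=\min_j\gamma_j(1-\gamma_j)$. In the Fay-Herriot model, the $\gamma_j$ are the shrinkage factors $d_j/(\psi+d_j)$.

**Theorem 3.1** *In the normal model, for every $N$, every family $\mathcal W$ and every $\rho\ge0$,*

$$\tau^2D(\rho/\tau)\le\Delta_B(\rho)\le\Delta_S(\rho)\le D(\rho). \tag{3.2}$$

*Moreover, $D(2\omega)\le9\omega^2$, and*

$$\tau\omega\le\inf_\rho\{\rho+\Delta_B(\rho)^{1/2}\}\le\inf_\rho\{\rho+\Delta_S(\rho)^{1/2}\}\le5\omega. \tag{3.3}$$

Hence the weakest and the strongest constraints have the same price, up to factors depending only on $\tau$.

**Example 3.1** If $\mathcal W$ spans a space of dimension $L$, then $D(\rho)\le D(0)=L/N$. For fixed $L$, this is the order found by Kubokawa (2012) and Steorts and Ghosh (2013). If $R$ is diagonal and $\mathcal W$ consists of the single areas, then (2.3) is the limited translation rule, and $D(\rho)=E(|Z|-\rho)_+^2$ for $Z\sim\mathcal N(0,1)$. ■

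### 3.2 A necessary and sufficient condition

Now let $N\to\infty$, with the model and the family depending on $N$. We assume one of the following conditions.

(A1) The model is normal, and $\tau$ is bounded away from zero.

(A2) All the variables $v_i$ and $\epsilon_i$ are independent, and $R=\mathrm{diag}(d_1,\dots,d_N)$. For constants $\mu<\infty$ and $\nu>0$, and all $i$ and $N$,

$$Ev_i^4\le\mu d_i^2,\qquad E\epsilon_i^4\le\mu d_i^2,\qquad E(\widehat\theta^B_i-\theta_i)^2\ge\nu d_i.$$

**Theorem 3.2** *Under* (A1) *or* (A2)*, the following statements are equivalent.*

(a) *$\omega\to0$.*

(b) *There are $\rho_N\to0$ and $\eta_N\to0$ such that, for every predictor $\delta$ and every $\theta\in\mathbb R^N$,*

$$N^{-1}E_\theta\|\delta^{\rho_N}-\theta\|^2\le N^{-1}E_\theta\|\delta-\theta\|^2+\eta_N.$$

(c) *There are predictors $\delta$ such that $MSE(\delta)-MSE(\widehat\theta^B)\to0$ and $|E_\theta\delta-\theta|_{\mathcal W}\to0$ in probability when $\theta$ follows* (2.1).

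*Under* (A1)*, they are also equivalent to*

(d) *There are $\rho_N\to0$ and predictors $\delta$ satisfying $(\mathrm M_{\rho_N})$ such that $MSE(\delta)-MSE(\widehat\theta^B)\to0$.*

We call a sequence of families *free* if these statements hold. Within the models covered by the theorem, this property does not depend on the covariates, on the distribution of the random effects, or on the shape of the error distribution. By (c), the obstruction for a family that is not free arises already for populations drawn from the assumed model.

For a free family, suppose that $R$ is diagonal and that the EBLUP has excess MSE $o(1)$. Its projection then has excess MSE $o(1)$ as well. The excess in each area is nonnegative, so the first-order requirement of Kubokawa (2012) holds, on the scale of $d_i$, for all but a vanishing fraction of the areas.

## 4 Applications to Families of Regions

Throughout this section we assume the following condition, which implies (A1).

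(A3) The model is normal, and the eigenvalues of $R$ and $Q$ lie in $[a,1/a]$ for a constant $a\in(0,1]$.

By (3.3) and monotonicity in $\rho$, a sequence of families is then free exactly when $\Delta_B(\rho)\to0$ for every fixed $\rho>0$.

### 4.1 Arbitrary maps

The first result needs no assumption on the location of the areas.

**Proposition 4.1** *Assume* (A3)*. Let $\mathcal W$ consist of the indicator vectors of a class of sets with Vapnik-Chervonenkis dimension at most $d\ge1$, each containing at least $m$ areas. For $0<\rho\le1$,*

$$\Delta_S(\rho)\le C N^{d-1}/(\rho^2m)^d,$$

*where $C$ depends only on $d$ and $a$. For fixed $d$, the family is therefore free if $m/N^{1-1/d}\to\infty$.*

For instance, assign each area to the discs that contain its centroid. Then $d=3$, and the family of all discs containing at least $m$ areas is free on any map if $m/N^{2/3}\to\infty$.

### 4.2 Regions on a square map

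Let $N=n^2$, and let the areas be the unit cells of $[0,n]^2$. A region $A\subset[0,n]^2$ has the weight vector $w(A)$, whose $i$-th component is the fraction of cell $i$ covered by $A$. We consider three kinds of regions.

**[Scenario 1] Convex regions.** The width of a convex set is the smallest distance between two parallel lines enclosing it. Let $\mathcal W$ correspond to all closed convex regions of width at least $h$, in all positions and directions.

When $1\le h\le(n-1)/2$, each cell is a signed sum of four rectangles in this family, so that exact benchmarking forces $\delta=y$. Any positive tolerance changes the situation.

**Theorem 4.1** *Assume* (A3)*. There are $c,C>0$, depending only on $a$, such that for every $\rho>0$, every $n\ge n_0(\rho,a)$ and every $1\le h\le\sqrt n$,*

$$c\min\Big\{1,\frac{\log\log N}{\rho^2h}\Big\}^2\le\Delta_B(\rho)\le\Delta_S(\rho)\le C\min\Big\{1,\frac{\log\log N}{\rho^2h}\Big\}^2. \tag{4.1}$$

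*For $1\le h=h_N\le n$, the family is free if and only if $h/\log\log N\to\infty$.*

The iterated logarithm comes from long thin regions. For bounded $h$, each of about $\log N$ dyadic lengths supplies about $N$ essentially different strips, so that constraints outnumber areas by a factor of order $\log N$. The critical squared tolerance is the logarithm of this factor. A relation of the same form is familiar from Spencer (1985).

**[Scenario 2] Regions with a short boundary.** For a set $A$ of cells, let $|A|$ be its size and $p(A)$ the length of its boundary. Always $p(A)\ge4|A|^{1/2}$, with equality for squares. We call $A$ *$\kappa$-compact* if $p(A)\le\kappa|A|^{1/2}$, and *contiguous* if it is connected through common edges.

**Theorem 4.2** *Assume* (A3) *and fix $\kappa>4$. Suppose that the family consists of $\kappa$-compact sets of cells, and includes every contiguous $\kappa$-compact set with at least $N/4$ cells. There are $c,C,\rho_0>0$, depending only on $\kappa$ and $a$, such that for $\rho\ge\rho_0$ and $n\ge n_0(\rho,\kappa,a)$,*

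$$\exp(-C\rho^{4/3})\le\Delta_B(\rho)\le\Delta_S(\rho)\le\exp(-c\rho^{4/3}). \tag{4.2}$$

*In particular, the family is not free.*

Thus large size does not make regions harmless. A first-order loss is unavoidable even if every region is contiguous, covers a quarter of the map, and has a perimeter within one percent of that of a square of equal area.

The exponent in (4.2) comes from the lattice animal theorem in Ding and Wirth (2023), who trace it to the matching results of Leighton and Shor (1989) and of Talagrand. The related power $3/4$ of a logarithm appears in total variation denoising (Zhang, 2026).

**[Scenario 3] Contiguous regions.** Without a bound on the perimeter, the whole gain from the model is lost.

**Proposition 4.2** *Consider the normal model with $R=I$, $Q=\psi I$ and $n\ge2$. If $\delta$ satisfies $(\mathrm B_\rho)$ for all contiguous sets of cells, then*

$$MSE(\delta)\ge MSE(y)-32\rho\{2\log(2N)/(\psi N)\}^{1/2}.$$

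## 5 Concluding Remarks

Once a small tolerance is allowed, the price of benchmarking is governed by the index $\omega$, which can be small even when the constraints have full rank. Under (A1) or (A2), the index tends to zero exactly when agreement with all the direct estimates is compatible with first-order efficiency. One projection then serves for every predictor.

The results concern the MSE averaged over areas, with $R$ known. They treat linear benchmarks, and the variance constraint of Kubokawa (2012) is not covered. The lower bounds control the bias given $\theta$, simultaneously over the family. They say nothing about agreement that is required only on average over the model, one region at a time. Finally, the constants in Section 4 are not optimized, and we have made no numerical study. For a particular finite list of regions, $D(\rho)$ can be evaluated before the data are seen, by simulating $z$ and solving quadratic programs.

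## References

[1] Arias-Castro, E., Donoho, D.L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory*, **51**, 2402-2425.

[2] Bell, W.R., Datta, G.S. and Ghosh, M. (2013). Benchmarking small area estimators. *Biometrika*, **100**, 189-202.

[3] Bhowmick, S., Roy, A., Janicki, R. and Datta, G.S. (2026). Benchmarking priors: a fully Bayesian approach to small area benchmarking. arXiv:2610.21744.

[4] Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, **31**, 1033-1053.

[5] Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, **17**, 393-398.

[6] Datta, G.S., Ghosh, M., Steorts, R. and Maples, J. (2011). Bayesian benchmarking with applications to small area estimation. *Test*, **20**, 574-588.

[7] Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, **172**. Numbering as in arXiv:2011.08768.

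[8] Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.*, **66**, 807-815.

[9] Fay, R.E. and Herriot, R. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. *J. Amer. Statist. Assoc.*, **74**, 269-277.

[10] Ghosh, M. and Steorts, R.C. (2013). Two-stage benchmarking as applied to small area estimation. *Test*, **22**, 670-687.

[11] Giné, E. and Nickl, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields*, **143**, 569-596.

[12] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, **69**, 217-232.

[13] Hodges, J.L. and Lehmann, E.L. (1951). Some applications of the Cramér-Rao inequality. *Proc. Second Berkeley Symp.*, 13-22.

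[14] Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, **23**, 396-407.

[15] Kubokawa, T. (2012). Mixed effects prediction under benchmarking and applications to small area estimation. Discussion Paper CIRJE-F-832, University of Tokyo.

[16] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[17] Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, **9**, 161-187.

[18] Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, **13**, 593-601.

[19] Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, **16**, 965-1029.

[20] Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, **46**, 224-234.

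[21] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, **48**, 139-145.

[22] Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.*, **289**, 679-706.

[23] Steorts, R.C. and Ghosh, M. (2013). On estimation of mean squared errors of benchmarked empirical Bayes estimators. *Statist. Sinica*, **23**, 749-767.

[24] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, **6**, 587-600.

[25] Wang, J., Fuller, W.A. and Qu, Y. (2008). Small area estimation under a restriction. *Survey Methodology*, **34**, 29-36.

[26] Zhang, J.L. and Bryant, J. (2020). Fully Bayesian benchmarking of small area estimation models. *J. Official Statist.*, **36**, 197-223.

[27] Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.

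## A Appendix

### A.1 Known results and lemmas

In this subsection $R=I$, $z\sim\mathcal N_N(0,I)$ and $Z\sim\mathcal N(0,1)$. We use the standard symmetrization and contraction inequalities, Gaussian isoperimetry and concentration, and Dudley's entropy bound; see Ledoux and Talagrand (1991). We also use the following results.

(F1) For closed symmetric convex sets $G_1,\dots,G_M$, we have $P(z\in\bigcap_jG_j)\ge\prod_jP(z\in G_j)$ (Royen, 2014).

(F2) For a closed set $G$, we have $E\,\mathrm{dist}^2(z,G)\le-2\log P(z\in G)$. This is the transportation inequality of Talagrand (1996) for the conditional law of $z$ given $z\in G$.

(F3) A class of subsets of $N$ points with Vapnik-Chervonenkis dimension at most $d$ has, for $0<k\le N$, a net of Hamming radius $k$ with at most $e(d+1)(2eN/k)^d$ members (Haussler, 1995).

(F4) For $0<t\le1$, the closed convex subsets of the unit square have a $t$-net of size at most $\exp(Ct^{-1/2})$ in the Hausdorff distance (Bronshtein, 1976). The same bound, with another constant, therefore holds for the area of the symmetric difference.

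(F5) Write $z(A)=\sum_{i\in A}z_i$, and let $\Lambda_\ell$ be the maximum of $|z(A)|/p(A)$ over contiguous subsets of an $\ell\times\ell$ block. Then, for $\ell\ge2$,

$$c(\log\ell)^{3/4}\le E\Lambda_\ell\le C(\log\ell)^{3/4}$$

(Ding and Wirth, 2023, Theorem 1.6, Proposition 2.2 and equation (11)). Sums and perimeters add over components, so $\Lambda_\ell$ is also the maximum over all nonempty subsets.

The function $V$ in (3.1) is a seminorm, and it satisfies

$$N^{-1/2}|x|_{\mathcal W}\le V(x)\le N^{-1/2}\|x\|. \tag{A.1}$$

Let $\omega_0=EV(\zeta)$, where $\zeta$ is a vector of independent symmetric signs.

**Lemma A.1** *If $x$ has independent centered components, then*

$$\tfrac12\,\omega_0\min_iE|x_i|\le EV(x)\le4\,\omega_0^{1/2}\max_i(Ex_i^4)^{1/4}.$$

**Proof.** Let $T=EV((\zeta_i|x_i|)_i)$ with $\zeta$ independent of $x$. Symmetrization gives $T/2\le EV(x)\le2T$. Jensen's inequality and contraction give $T\ge\omega_0\min_iE|x_i|$. For the upper bound, split each $|x_i|$ according to whether it exceeds $M$. Contraction and (A.1) give $T\le M\omega_0+M^{-1}\max_i(Ex_i^4)^{1/2}$, and we minimize over $M$. ■

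The next two lemmas give upper and lower bounds on $D(\rho)$.

**Lemma A.2** *Let $\Pi$ be an orthogonal projection, and let $G_1,\dots,G_M$ be closed symmetric convex sets with $p_j=P(z\notin G_j)\le1/2$. Suppose that $(I-\Pi)x\in K_\rho$ for all $x\in G=\bigcap_jG_j$. Then*

$$ND(\rho)\le\mathrm{rank}\,\Pi+4\sum_jp_j.$$

**Proof.** For $x\in G$,

$$\mathrm{dist}^2(z,K_\rho)\le\|z-(I-\Pi)x\|^2\le\|\Pi z\|^2+\|z-x\|^2.$$

Minimize over $x$, take expectations, and use (F2), (F1) and $-\log(1-p_j)\le2p_j$. ■

**Lemma A.3** *Let $J\ge4$, and define $s$ by $P(|Z|>s)=1/J$. Let $e_1,\dots,e_L$ be unit vectors whose inner products $r_{jk}=e_j'e_k$ satisfy*

$$\sum_{j,k}r_{jk}^2\le C_0JL,\qquad\sum_{j,k}r_{jk}^4\le C_0L.$$

*If $|e_j'u|\le s/2$ for all $j$ and all $u\in K_\rho$, then $ND(\rho)\ge L/(20C_0J)$.*

**Proof.** Put $\chi(t)=\mathrm{sign}(t)1\{|t|>s\}$ and $x=\sum_j\chi(e_j'z)e_j$. For every $u\in K_\rho$,

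$$\|x\|\,\|z-u\|\ge x'(z-u)\ge(s/2)\,\#\{j:|e_j'z|>s\}.$$

Minimizing over $u$ and using the Cauchy-Schwarz inequality, we get

$$E\|x\|^2\cdot ND(\rho)\ge\{sL/(2J)\}^2. \tag{A.2}$$

Let $\alpha_m$ be the coefficients of $\chi$ in the orthonormal Hermite basis. They vanish for even $m$, and $\sum_m\alpha_m^2=1/J$. Since $s\ge1$, Mills' inequality gives $1/J\ge\phi(s)/s$, where $\phi$ is the standard normal density. Thus $\alpha_1=2\phi(s)\le2s/J$. By Mehler's formula,

$$E\|x\|^2=\sum_{j,k}\sum_{m\ {\rm odd}}\alpha_m^2r_{jk}^{m+1}\le\alpha_1^2C_0JL+C_0L/J\le5C_0s^2L/J.$$

Substitution in (A.2) completes the proof. ■

### A.2 Proofs of the general theorems

The change of variables $y\mapsto R^{-1/2}y$, $w\mapsto R^{1/2}w$ preserves all the quantities concerned, so we take $R=I$. For a predictor with finite MSE, put

$$b=E_\theta\delta-\theta,\qquad\xi=\theta-E_\theta\widehat\theta^B=E\big[E[\epsilon|y]\,\big|\,\theta\big].$$

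By Jensen's inequality and (2.2),

$$E\xi_i^2\le1,\qquad N^{-1}E\|b+\xi\|^2\le MSE(\delta)-MSE(\widehat\theta^B). \tag{A.3}$$

In the normal model, $\xi=(I+Q)^{-1}v$, whose covariance matrix has eigenvalues $\gamma_j(1-\gamma_j)\ge\tau^2$. Hence $\xi$ is distributed as $\tau z$ plus an independent centered vector, and

$$Ef(\xi)\ge Ef(\tau z)\quad\text{for every convex }f\ge0. \tag{A.4}$$

**Proof of Theorem 3.1.** Under $(\mathrm B_\rho)$ we have $-b\in K_\rho$ almost surely. By (A.3) and (A.4), the excess MSE is at least

$$N^{-1}E\,\mathrm{dist}^2(\xi,K_\rho)\ge N^{-1}E\,\mathrm{dist}^2(\tau z,K_\rho)=\tau^2D(\rho/\tau).$$

The other inequalities in (3.2) follow from Proposition 2.1 and from Theorem 2.1 with $\delta=\widehat\theta^B$.

By Markov's inequality, $V(z)<2\omega$ with probability at least $1/2$. On this event, $\mathrm{dist}(z,K_{2\omega})\le2\omega\sqrt N$. Gaussian isoperimetry then gives

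$$P\{\mathrm{dist}(z,K_{2\omega})>2\omega\sqrt N+t\}\le P(Z>t),\qquad t\ge0,$$

so that $\{ND(2\omega)\}^{1/2}\le2\omega\sqrt N+2^{-1/2}$. By (A.1), $\omega\sqrt N\ge E|Z|>2^{-1/2}$. Hence $D(2\omega)\le9\omega^2$, which yields the upper bound in (3.3).

Finally, (3.1) gives $\omega\le t+D(t)^{1/2}$ for every $t\ge0$. Taking $t=\rho/\tau$ and using (3.2) proves the lower bound. ■

**Proof of Theorem 3.2.** Lemma A.1 with $x=z$ shows that $\omega\to0$ if and only if $\omega_0\to0$.

Assume (a). Under (A1), statement (b) follows from Theorems 2.1 and 3.1 with $\rho_N=2\omega$. Under (A2), put $\rho_N=\{EV(\epsilon)\}^{1/2}$, which tends to zero by Lemma A.1. Then $P\{V(\epsilon)\ge\rho_N\}\le\rho_N$. The distance from $\epsilon$ to $K_{\rho_N}$ is at most $\rho_N\sqrt N$ when $V(\epsilon)<\rho_N$, and it is always at most $\|\epsilon\|$. Since $E\|\epsilon\|^4\le\mu N^2$,

$$N^{-1}E\,\mathrm{dist}^2(\epsilon,K_{\rho_N})\le\rho_N^2+(\mu\rho_N)^{1/2}\to0.$$

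Theorem 2.1 gives (b).

Applying (b) to $\widehat\theta^B$ and using Proposition 2.1, we obtain (c) and (d). Under (A1), the same proposition shows that (d) implies (c).

Assume (c). By (A.3),

$$V(\xi)\le|b|_{\mathcal W}+N^{-1/2}\|b+\xi\|\to0$$

in probability. Since $EV(\xi)^2\le1$, it follows that $EV(\xi)\to0$. Under (A1), (A.4) gives $EV(\xi)\ge\tau\omega$, which proves (a).

Under (A2), the $\xi_i$ are independent and centered. Write $\widehat\epsilon_i=E[\epsilon_i|y_i]$. Then $E[(v_i+\epsilon_i)\widehat\epsilon_i]=1$ and $E[\epsilon_i\widehat\epsilon_i]=E\widehat\epsilon_i^{\,2}$. Therefore

$$E[v_i\xi_i]=E[v_i\widehat\epsilon_i]=1-E\widehat\epsilon_i^{\,2}=E(\widehat\theta_i^B-\theta_i)^2\ge\nu.$$

Hölder's inequality gives $\nu\le(Ev_i^4)^{1/4}(E\xi_i^2)^{1/4}(E|\xi_i|)^{1/2}$, so that $E|\xi_i|\ge\nu^2\mu^{-1/2}$. Lemma A.1 now shows that $\omega_0\to0$, which proves (a). ■

### A.3 Reduction to unit variances and proof of Proposition 4.1

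Let $K^0_\rho$ and $D_0$ denote $K_\rho$ and $D$ for the same family with $R=I$. Under (A3),

$$K^0_{\rho\sqrt a}\subset K_\rho\subset K^0_{\rho/\sqrt a},\qquad a\,u'u\le u'R^{-1}u\le u'u/a.$$

Comparing normal laws as in (A.4), we obtain $a^2D_0(\rho/a)\le D(\rho)\le a^{-2}D_0(a\rho)$. The eigenvalues of $R^{-1/2}QR^{-1/2}$ lie in $[a^2,a^{-2}]$, so $\tau\ge a/2$. Thus (3.2) gives

$$(a^4/4)\,D_0(2\rho/a^2)\le\Delta_B(\rho)\le\Delta_S(\rho)\le a^{-2}D_0(a\rho). \tag{A.5}$$

It suffices to prove the bounds of Proposition 4.1 and Theorems 4.1 and 4.2 for $D_0$. From now on $R=I$.

**Proof of Proposition 4.1.** The chaining below follows the discrepancy argument of Matoušek (1995). Put $k=c_d\rho^2m$ for a small constant $c_d$, and let $L=e(d+1)(2eN/k)^d$. By (F3), there are nets $\mathcal N_j$ of radius $2^{-j}k$ and size at most $2^{jd}L$. We stop at the first $j$ with $2^{-j}k<1$, where the net is the whole class.

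Link each member of $\mathcal N_j$, $j\ge1$, to a nearest member of $\mathcal N_{j-1}$. The difference $x$ of their indicators satisfies $\|x\|^2\le2^{1-j}k$. Let $\Pi$ project on the span of $\mathcal N_0$. For each link at level $j$, impose

$$|x'(I-\Pi)z|\le\{2(d+1)j\log2\}^{1/2}(2^{1-j}k)^{1/2}.$$

This condition fails with probability at most $2^{-(d+1)j}$, and these probabilities add up to at most $L$. If all the conditions hold, summing along a chain gives $|w'(I-\Pi)z|\le C_d\sqrt k\le\rho\sqrt m$ for all $w\in\mathcal W$. Lemma A.2 yields $ND(\rho)\le5L$. ■

### A.4 Proof of Theorem 4.1

Write $\lambda=\log\log N$. In this subsection $c$ and $C$ are absolute constants, and $n$ is large depending on $\rho$.

**[1] Upper bound.** Put $q=\lfloor c_0\rho^2h/\lambda\rfloor$, where $c_0$ is chosen below. If $q=0$, the bound $D(\rho)\le1$ suffices. Otherwise $1\le q\le h$ for large $n$. Divide the map into $q\times q$ blocks, truncated along two sides. Let $\Pi$ be the projection on the vectors that are constant on blocks. Its rank is at most $4N/q^2$.

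We first group the regions. For each region $A$, choose $k\le\ell$ in $\{h,2h,4h,\dots\}$ such that its width lies in $[k,2k)$ and its diameter lies in $[\ell,2\ell)$. The area of $A$ is at least $k\ell/2$.

Among $\lceil2\pi\ell/k\rceil$ equally spaced unit vectors, take one, say $e$, within $k/\ell$ of a direction attaining the width. The extent of $A$ is at most $4k$ along $e$ and at most $2\ell$ along $e^\perp$. Thus $A$ lies in a $5k\times3\ell$ rectangle with corners on the lattice $k\mathbb Ze+\ell\mathbb Ze^\perp$. For given $k$ and $\ell$, at most $C(\ell/k)N/(k\ell)=CN/k^2$ such rectangles meet the map. Regions with the same $k$, $\ell$ and rectangle form a group. There are at most $CNh^{-2}\log N$ groups.

Within a group, consider the Gaussian process

$$X_A=(k\ell)^{-1/2}w(A)'(I-\Pi)z.$$

We need three estimates.

- At most $Ck\ell$ cells meet the rectangle. The Cauchy-Schwarz inequality therefore gives $\|w(A)\|\ge c_1(k\ell)^{1/2}$.
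- The vector $w(A)$ is constant on each block that misses the boundary of $A$. This boundary has length at most $16\ell$, so it meets at most $C\ell/q$ blocks. Hence $\mathrm{Var}(X_A)\le Cq/k$.
- We have $E(X_A-X_{\tilde A})^2\le\mathrm{area}(A\triangle\tilde A)/(k\ell)$. After an affine map of the rectangle onto the unit square, (F4) shows that the metric entropy of the process at radius $t$ is at most $C/t$.

Dudley's bound now gives

$$E\sup_A|X_A|\le C(q/k)^{1/2}+C\int_0^{C(q/k)^{1/2}}t^{-1/2}dt\le C(q/k)^{1/4}.$$

Since $q/k\le c_0\rho^2/\lambda$, this is at most $c_1\rho/2$ for large $n$. By Gaussian concentration,

$$P\{\sup_A|X_A|>c_1\rho\}\le\exp(-c_2\rho^2k/q)\le\exp(-c_2\lambda/c_0).$$

The constant $c_2$ does not depend on $c_0$. Taking $c_0=c_2$ makes the last bound equal to $1/\log N$.

If $\sup_A|X_A|\le c_1\rho$ in every group, then $(I-\Pi)z\in K_\rho$. Lemma A.2 gives

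$$D(\rho)\le4/q^2+C/h^2\le C/q^2,$$

which is the required upper bound.

**[2] Lower bound.** Now put $q=\lceil324\rho^2h/\lambda\rceil$, so that again $1\le q\le h$ for large $n$. We apply Lemma A.3 to differences of parallel strips. Multiscale systems of strips were used for detection by Arias-Castro, Donoho and Huo (2005).

Consider the lengths $\ell=2^jq$ with $h\le\ell\le n/4$. Their number $J$ lies between $\frac12\log_2n-3$ and $\log_2n$. The number $s$ in Lemma A.3 thus satisfies $s^2\sim2\log J\sim2\lambda$, and we may assume that $s^2\ge\lambda$.

Let $g=1_{[0,1]}-1_{[3,4]}$. For each length $\ell$ and all integers

$$0\le i<\lfloor n/\ell\rfloor,\qquad0\le k<\ell/q,\qquad0\le m<\lfloor n/(4q)\rfloor,$$

define

$$f(x_1,x_2)=(q\ell)^{-1/2}\,1_{[i\ell,(i+1)\ell]}(x_1)\;g\Big(\frac{x_2}q-m-\frac{k(x_1-i\ell)}\ell\Big).$$

This function is supported on two parallel strips of vertical thickness $q$ and slope $kq/\ell\in[0,1)$. Let $\bar f\in\mathbb R^N$ be its vector of integrals over the cells, and let $e_f=\bar f/\|\bar f\|$. The total number $L$ of these vectors is at least $JN/(16q^2)$.

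*Norms.* In each of its $\ell$ columns of cells, the lower strip has area $q$ and occupies at most $q+2\le3q$ consecutive cells. The upper strip is its translate by $3q$, so it occupies different cells. By the Cauchy-Schwarz inequality, $\|\bar f\|^2\ge2/3$.

*Values on $K_\rho$.* Each strip is the difference of two parallelograms with a common top edge and with vertical sides of lengths $2h+q$ and $2h$. Their widths are at least $\min(\ell,\sqrt2h)\ge h$, and their areas are at most $3h\ell$. They lie in the map, because their ordinates are at most $n/2+6\sqrt n$. Since $\|w(A)\|^2\le\mathrm{area}(A)$, every $u\in K_\rho$ satisfies

$$|e_f'u|\le(3/2)^{1/2}(q\ell)^{-1/2}\cdot4\rho(3h\ell)^{1/2}\le9\rho(h/q)^{1/2}\le s/2.$$

*Vectors of one length.* We claim that, for each fixed $\ell$,

$$\sum_{f\text{ of length }\ell}(e_f'u)^2\le C\|u\|^2\quad\text{for all }u\in\mathbb R^N. \tag{A.6}$$

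Let $U$ equal $u_i$ on cell $i$ and zero outside the map. Then $\bar f'u=\int fU$ and $\int U^2=\|u\|^2$. It is thus enough to show that $\sum_f(\int fU)^2\le C\int U^2$ for every $U\in L^2(\mathbb R^2)$. By dilation we may take $q=1$. Different values of $i$ involve disjoint vertical slabs, so we may also take $i=0$.

Put $U_k(t)=\ell^{-1/2}\int_0^\ell U(x,t+kx/\ell)\,dx$. Then

$$\int fU=\int_m^{m+1}\{U_k(t)-U_k(t+3)\}\,dt.$$

Let $\widehat U(x,\eta)$ be the unitary Fourier transform of $U$ in its second variable. The Cauchy-Schwarz inequality and Plancherel's theorem give

$$\sum_{k,m}\Big(\int fU\Big)^2\le\int|1-e^{3\mathrm i\eta}|^2\sum_k\frac1\ell\Big|\int_0^\ell\widehat U(x,\eta)e^{\mathrm i\eta kx/\ell}dx\Big|^2d\eta.$$

For $\eta\ne0$, the functions $e^{\mathrm i\eta kx/\ell}$, $k\in\mathbb Z$, are orthogonal on every interval of length $2\pi\ell/|\eta|$. The interval $[0,\ell]$ is covered by $\lceil|\eta|/(2\pi)\rceil$ disjoint intervals of this length. By the Cauchy-Schwarz and Bessel inequalities, the sum over $k$ is at most

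$$(1+2\pi/|\eta|)\int_0^\ell|\widehat U(x,\eta)|^2dx.$$

Since $|1-e^{3\mathrm i\eta}|^2\le\min(4,6|\eta|)$, the product of the two factors depending on $\eta$ is at most $4+12\pi$. This proves (A.6).

*Vectors of different lengths.* If $\tilde f$ has length $\tilde\ell\le\ell$, then

$$|e_f'e_{\tilde f}|\le\tfrac32\sup|f|\int|\tilde f|=3(\tilde\ell/\ell)^{1/2}.$$

Summing (A.6) over the $J$ lengths gives $\sum_{f,\tilde f}(e_f'e_{\tilde f})^2\le CJL$. Combining (A.6) with the last display gives

$$\sum_{f,\tilde f}(e_f'e_{\tilde f})^4\le2\sum_f\sum_{\tilde\ell\le\ell}C\,\tilde\ell/\ell\le CL,$$

because the lengths are dyadic. Lemma A.3 now yields $D(\rho)\ge c/q^2$, which is the required lower bound.

The last assertion of the theorem follows from (4.1) and from the fact that the family decreases as $h$ increases. ■

### A.5 Proofs of Theorem 4.2 and Proposition 4.2

**Proof of Theorem 4.2.** Constants may now depend on $\kappa$. Since $|A|^{1/2}\le p(A)/4$, any maximum of ratios $|z(A)|/p(A)$ is a $1/4$-Lipschitz function of $z$.

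**[1] Upper bound.** Put $t=\rho/(10\kappa)$. By (F5), we can take $\ell=\lfloor\exp(c\rho^{4/3})\rfloor\ge2$ with $E\Lambda_\ell\le t/2$. Then $P(\Lambda_\ell>t)\le\exp(-2t^2)$.

Tile the map with $\ell\times\ell$ blocks, leaving at most $2\ell n$ cells uncovered. Call a block good if its value of $\Lambda_\ell$ is at most $t$. On each good block let $u$ be $z$ minus its block mean, and let $u=0$ elsewhere. For a subset $S$ of a good block $B$, the inequality $|S|\le\ell p(S)/4$ gives

$$|u(S)|\le tp(S)+(|S|/\ell^2)\,4\ell t\le2tp(S).$$

Let $p_B(S)$ be the number of edges separating $S$ from $B\setminus S$. We claim that

$$\min\{p(S),p(B\setminus S)\}\le5p_B(S).$$

If $p_B(S)\ge\ell$, this follows from $p(S)\le p_B(S)+4\ell$. Otherwise some row and some column of $B$ contain no separating edge. They lie in the same part, say $B\setminus S$. Every row or column meeting $S$ then contains a separating edge, and has only two end edges on the outline of $B$. Thus $p(S)\le3p_B(S)$, and the claim follows.

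Since $u(S)=-u(B\setminus S)$, every $\kappa$-compact set $A$ satisfies

$$|u(A)|\le10t\sum_Bp_B(A\cap B)\le10t\,p(A)\le\rho|A|^{1/2}.$$

Hence $u\in K_\rho$, and

$$D(\rho)\le N^{-1}E\|z-u\|^2\le\ell^{-2}+\sqrt3\exp(-t^2)+2\ell/n.$$

This proves the upper bound for large $\rho$ and $n\ge n_0(\rho,\kappa)$.

**[2] Lower bound.** We first find a scale at which the extremal sets are not small. For a power of two $s\ge4$, let $Y_s$ be the maximum of $|z(A)|/p(A)$ over contiguous subsets of an $s\times s$ block with $p(A)\ge s$.

Let $\ell\ge4$ be a power of two, and let $A$ be a contiguous subset of an $\ell\times\ell$ block. Take the largest power of two $s\le\min\{p(A),\ell\}$. Either $s=\ell$ or $p(A)<2s$, and in both cases $A$ lies in an $s\times s$ sub-block. Thus $\Lambda_\ell$ is the maximum of at most $\ell^3$ variables, each distributed as some $Y_s$. Gaussian concentration gives

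$$E\Lambda_\ell\le\max_{s\le\ell}EY_s+(\log\ell)^{1/2}.$$

Put $\eta=\min\{1/4,(\kappa-4)/12\}$ and let $\rho\ge1$. By (F5), there is an $s\le\exp(C\rho^{4/3})$ such that

$$EY_s\ge1+8\rho/\eta. \tag{A.7}$$

Let $n$ be large compared with $s^2/\eta$, and put $m=\lceil n/2\rceil$. For $0\le j<\lfloor(n-m)/s\rfloor$, consider the square $F_j=[0,m]\times[js,js+m]$. Place a row of $k=\lfloor m/s\rfloor\ge n/(4s)$ blocks of side $s$ directly on top of it. All these blocks are disjoint, and their total number $M$ is at least $N/(16s^2)$.

In block $i$, let $A_i$ attain the maximum defining $Y_s$, and write $p_i=p(A_i)\in[s,4s^2]$. Let $T_i$ consist of the cells of the block vertically below one lowest cell of $A_i$. This possibly empty set is disjoint from $A_i$, joins it to the square underneath, and has perimeter at most $2s\le2p_i$.

Suppose that $\mathcal I$ is a set of blocks in row $j$ with $\sum_{i\in\mathcal I}p_i\le2\eta n$. The two sets

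$$F_j\cup\bigcup_{i\in\mathcal I}T_i\qquad\text{and}\qquad F_j\cup\bigcup_{i\in\mathcal I}(T_i\cup A_i)$$

are contiguous, have at least $m^2\ge N/4$ cells, and have perimeter at most $4m+6\eta n\le\kappa m$. Both belong to the family. Subtracting their constraints gives $|\sum_{i\in\mathcal I}u(A_i)|\le2\rho n$ for $u\in K_\rho$. Applying this separately to the positive and negative terms, we get

$$\sum_{i\in\mathcal I}|u(A_i)|\le4\rho n. \tag{A.8}$$

Fix $u\in K_\rho$, and order the blocks in a row by decreasing $r_i=|u(A_i)|/p_i$. The $p_i$ in the row add up to at least $ks\ge\eta n$. Let $\mathcal I$ be the shortest initial segment with $\sum_{i\in\mathcal I}p_i\ge\eta n$. Its sum is at most $\eta n+4s^2\le2\eta n$.

By (A.8), $\sum_{i\in\mathcal I}r_i\le4\rho n/s\le16\rho k$, and every later $r_i$ is at most $4\rho/\eta$. Thus the $r_i$ in a row add up to at most $8\rho k/\eta$. Summing over the rows and using the Cauchy-Schwarz inequality,

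$$\frac{\sqrt M}4\|z-u\|\ge\sum_i\frac{|z(A_i)-u(A_i)|}{p_i}\ge\sum_i\frac{|z(A_i)|}{p_i}-\frac{8\rho M}\eta.$$

Minimize over $u\in K_\rho$ and take expectations. By (A.7), $E\,\mathrm{dist}(z,K_\rho)\ge4\sqrt M$. Hence

$$D(\rho)\ge16M/N\ge s^{-2}\ge\exp(-2C\rho^{4/3}).\qquad■$$

**Proof of Proposition 4.2.** We may assume that $MSE(\delta)<\infty$. Put $b=E_\theta\delta-\theta$.

Let $F$ be the union of the top or the bottom row with all the odd or all the even columns. For every set $S$ of cells outside $F$, both $F$ and $F\cup S$ are contiguous, so that $|b(S)|\le2\rho n$. Hence $\sum_{i\notin F}|b_i|\le4\rho n$. The complements of the four sets $F$ cover the map, and therefore $\sum_i|b_i|\le16\rho n$.

The centered normal vector $\epsilon-v/\psi$ is independent of $y$. Consequently,

$$E[\epsilon'(\delta-y)]=\psi^{-1}E[v'b]\ge-16\rho n\,\psi^{-1}E\max_i|v_i|\ge-16\rho n\{2\log(2N)/\psi\}^{1/2}.$$

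Since $N\cdot MSE(\delta)\ge N+2E[\epsilon'(\delta-y)]$, the proposition follows. ■
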